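\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\title{Congestion and Dilation Determine the Time of Decentralized Smooth Strongly Convex Optimization on Undirected Networks, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

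\begin{abstract}
We study how fast a known, static, undirected network can minimize a sum of $n$ smooth and strongly convex functions when every link and every processor has both a delay and a limit on its average rate of use. For two groups $A,B$ of local oracles, let $\delta(A,B)$ be the least number that bounds both the congestion and the mean delay of some unit flow from $A$ to $B$. For a common condition number $\kappa\ge2$ and a precision $\epsilon\le(16n)^{-3}$, we prove that the optimal dimension-free time is within a factor $\cO(\log^4n)$ of
\[
\max_{A,B}\ \delta(A,B)\Big(1+\sqrt{\kappa\min(|A|,|B|)/n}\Big)\log\frac1\epsilon .
\]
The lower bound holds on every such network for all randomized first-order algorithms, with arbitrary messages and no span assumption. The upper bound is attained by a primal method that uses shared randomness and runs overlapping random polls at $\cO(\log n)$ time scales. The result extends to unequal smoothness constants and to convex constraints on the rates, so it describes the whole trade-off between time, messages and gradients. Under the rate condition $2\chi_1\chi_2\le1$ of DADAO, without delays, the optimal time is $\tilde\Theta((1+\sqrt{\kappa/n})\log\frac1\epsilon)$, whereas DADAO guarantees $\cO(\sqrt\kappa\log\frac1\epsilon)$.
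\end{abstract}

\section{Introduction}
The $n$ nodes of a network hold functions $f_1,\dots,f_n$ and must solve
\begin{equation}\label{main}
\min_{x\in\R^d}F(x),\qquad F\triangleq\sum_{i=1}^nf_i,
\end{equation}
by computing local gradients and sending messages to their neighbors. Nabli and Oyallon \cite{dadao} account for this work resource by resource: each processor and each link has its own expected rate of use. Their method, DADAO, converges in time $\cO(\sqrt\kappa\log\frac1\epsilon)$ when processors have rate $1$ and the link rates satisfy $2\chi_1\chi_2\le1$. Here $1/\chi_1$ is the spectral gap of the rate-weighted Laplacian, and $2\chi_2$ is the largest effective resistance across a link. We ask for the best time that any algorithm can obtain from the same resources. Two difficulties stand in the way.

\paragraph{Rates.} The condition on $\chi_1\chi_2$ is sufficient, but it comes without a converse. The classical lower bounds \cite{scaman} count synchronous rounds, so they do not say how often a given link must be used. Moreover, randomized finite-sum methods need only $\cO(n+\sqrt{n\kappa})$ gradients per digit of precision, and \cite{dadao} leaves open whether a network can benefit from this.

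\paragraph{Delays.} Operations are instantaneous in \cite{dadao}, and robustness to delays is also left open there. The gossip method of \cite{delays} handles unequal delays but is not accelerated. Delays cannot be treated separately from rates, because a route may be quick but rarely usable, or always usable but slow. Sec.~\ref{examples} gives a network whose optimal time is polynomially larger than both the optimum with delays ignored and the optimum with rate limits ignored.

\medskip
We treat both difficulties at once. Any two groups of nodes face a two-party problem, which forces a certain number of successive exchanges between them. These exchanges form a flow that must respect the rates and meet the deadline. Our main result is that, up to logarithms, there is no other obstruction. One algorithm meets the two-party bounds of all pairs of groups simultaneously.

\paragraph{Contributions.} Consider a known, static, undirected network, where $f_i$ is $\mu$-strongly convex and $L_i$-smooth with $L_i\ge2\mu$.
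\textbf{(1)} We give an accelerated primal method whose time is controlled by two flow invariants, $\Gamma$ and $\Delta$. It uses shared randomness and precomputed routes.
\textbf{(2)} For $\epsilon\le(16n)^{-3}$ and in large dimension, we prove a lower bound for all randomized first-order algorithms that matches it up to a polylogarithmic factor. It holds even if the algorithm can reallocate its rates depending on the instance.
\textbf{(3)} For equal $L_i$, we bound the invariants through $\chi_1$ and $\chi_2$. Link delays enter this bound as a single term added to $\chi_2$.
\textbf{(4)} We evaluate $\Gamma$ on standard graphs. On the square grid with equal $L_i$, unit link delays, instantaneous gradients and $\kappa\ge n$, both the time and the total number of messages are $\tilde\cO(\sqrt{n\kappa}\log\frac1\epsilon)$.

\paragraph{Structure of the paper.} Sec.~\ref{framework} defines the model and the invariants, Sec.~\ref{dynamic} the iteration, and Sec.~\ref{guarantees} states the results. Sec.~\ref{algo} runs the iteration on the network, and Sec.~\ref{examples} treats examples. The proofs are in the appendices.

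\begin{table}[ht]
\centering
\caption{Scope of guarantees for Eq.~\eqref{main}. The last column is a requirement that gossip methods avoid.}
\label{tab1}
\small
\begin{tabular}{lccclc}
\toprule
Method&Link&Unequal&Accelerated&Matching&Needs\\
&rates&delays&&lower bound&routes\\
\midrule
MSDA \cite{scaman}&no&no&yes&worst-case graph, span methods&no\\
Continuized \cite{continuized}&yes&no&yes&--&no\\
Delayed gossip \cite{delays}&yes&yes&no&--&no\\
DADAO \cite{dadao}&yes&no&yes&--&no\\
This work&yes&yes&yes&each network, up to logarithms&yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations:} $c$ and $C$ are positive absolute constants whose values may change between occurrences. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. For $k\in\mathbb Z$, $\fl kj$ is the largest multiple of $2^j$ that is at most $k$. The symbols $\tilde\cO$ and $\tilde\Theta$ hide powers of the logarithm $\ell$ defined in Eq.~\eqref{params}.

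\section{Related Work}
\paragraph{Asynchronous gossip.} The product $\chi_1\chi_2$ governs the accelerated methods of \cite{esdacd,continuized,dadao}. The method of \cite{delays} converges at a rate given by the spectral gap of a Laplacian weighted by local delays. Hendrikx \cite{token} analyzes algorithms in which the model travels as a token, a device that we also use. Unlike in gossip, our link activations are correlated. The theorems concern given rates, and do not assume independent Poisson clocks.

\paragraph{Optimal time on a network.} Scaman et al.\ \cite{scaman} prove a lower bound equal to the diameter times the square root of the condition number of $F$, and \cite{delays} adapts it to unequal delays. That construction places the hard part of $F$ on two nodes, which bounds on each $L_i$ prevent. Tyurin and Richt\'arik \cite{tr} obtain near-optimal times for stochastic optimization with unequal computation and communication times. Tyurin \cite{tyurin} expresses the time of nonconvex stochastic optimization under bandwidth limits through minimum cuts, and also discusses latencies. With heterogeneous data, these bounds charge every iteration for the worst bottleneck. In ours, the charge is scaled by the square root of the share of smoothness behind the bottleneck.

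\paragraph{Finite sum acceleration.} The gradient count $n+\sqrt{n\kappa}$ is attained in \cite{lanzhou,katyusha} and is optimal up to logarithms \cite{ws}. Jin et al.\ \cite{jin} study trade-offs between full and sampled gradients. Our iteration borrows the attraction towards a snapshot from Katyusha \cite{katyusha}, nested snapshots from \cite{snvrg}, and the later repayment of an error from error feedback \cite{ef}. The new ingredient is a dyadic averaging of both Nesterov sequences, which makes the method tolerate delays at every scale.

\paragraph{Lower bounds.} Splitting a chain-like quadratic between two parties comes from \cite{as,scaman}. To remove the span assumption we use the random rotation and flat region of \cite{ws}, and the radial contraction of \cite{cdhs}. We add a union bound over communication patterns and a minimax argument over pairs of groups.

\paragraph{Congestion and dilation.} These two parameters govern packet routing \cite{lmr} and network-by-network optimality for distributed graph problems \cite{hwz}. Our routing lemma is proved in full, but its tools are known. They are ball carving \cite{awerbuch}, logarithmic-depth merging for two criteria \cite{marathe}, the duality between edge prices and congestion \cite{racke}, and the omission of a few vertices from length-constrained trees \cite{ghz}.

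\section{Accelerated Algorithm under Rates and Delays}
\subsection{Network framework}\label{framework}
\begin{assumption}[Local functions]\label{ass1}
Each $f_i$ is $\mu$-strongly convex and $L_i$-smooth, with $L_i\ge2\mu>0$.
\end{assumption}
We set
\begin{equation}\label{params}
\bar L\triangleq\sum_iL_i,\qquad\kappa\triangleq\frac{\bar L}{n\mu},\qquad N\triangleq\frac{\bar L}{\min_iL_i},\qquad\ell\triangleq\log_2(4N).
\end{equation}
If all $L_i$ equal $L$, then $\kappa=L/\mu$ and $N=n$.

\begin{assumption}[Network]\label{ass2}
The $n\ge2$ nodes and the links $\mathcal E$ form a connected undirected graph, possibly with parallel links. A \emph{resource} is a link or a node. Each resource $e$ has a delay $\tau_e\ge0$. The allowed rate vectors $\lambda=(\lambda_e)_e\ge0$ form a compact convex set $\B$, which contains a vector with positive entries. These data, $\mu$ and the $L_i$ are known to all nodes.
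\end{assumption}

\begin{remark}
The choice $\B=\{\lambda\}$ prescribes every rate, as in \cite{dadao}. Other choices limit the total number of messages, or the traffic at each node. Local finite sums are covered by making each summand a node and limiting the sum of the gradient rates within each machine.
\end{remark}

An execution consists of finitely many \emph{events}, which may overlap. An event on a link is a message with arbitrary content. An event on node $i$ is a \emph{call}, which returns $f_i(x)$ and $\nabla f_i(x)$ at a query point $x$. An event on $e$ lasts $\tau_e$. The output $\hat x$ is treated as a final instantaneous event at some node.

The \emph{pattern} of an execution lists its events, their resources and directions, and the order in which each node sees them start and end. We write $a\prec a'$ if there is a sequence of events from $a$ to $a'$ in which each one ends at the node where the next starts, before that start. This relation has no cycle.

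\begin{definition}[Algorithms and optimal time]\label{def}
In an \emph{algorithm}, each query point, and the output, is a measurable function of a shared random seed, of the pattern, and of the answers to the calls that precede it for $\prec$. The pattern itself may depend on the instance in any measurable way. The \emph{optimal time} $T_\epsilon$ is the infimum of the $T$ for which, in each dimension $d$, some algorithm satisfies the following on every instance:
\begin{itemize}
\item all events take place in $[0,T]$;
\item for some $\lambda\in\B$, each resource $e$ is used at most $\lambda_eT$ times in expectation;
\item $\E F(\hat x)-F^*\le\epsilon\,(F(0)-F^*)$.
\end{itemize}
\end{definition}
This includes every protocol whose nodes act on their local history, even if they encode information in timing or silence.

To define the invariants, attach two new leaves, called \emph{terminals}, to each node $i$. Their edges have rate $\lambda_i$ and delay $\tau_i$. Each terminal $v$ of $i$ receives the function $f_v=f_i/2$ and the weight $w_v=L_i/(2\bar L)$. Thus $w$ is a probability on the set $\V$ of terminals, and $\frac1{2N}\le w_v\le\frac12$. Using two terminals lets the work of one processor appear as a two-party problem.

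For disjoint nonempty $A,B\subset\V$, define
\begin{equation}\label{delta}
\delta_\lambda(A,B)\triangleq\min_P\ \max\Big\{\max_e\frac{\PP(e\in P)}{\lambda_e},\ \E\sum_{e\in P}\tau_e\Big\},
\end{equation}
where $P$ ranges over random simple paths from $A$ to $B$ in the augmented graph, and $0/0=0$. The two terms are the congestion and the mean dilation of a unit flow. Our invariants are
\[
\Gamma[\lambda]\triangleq\max_{A,B}\ \delta_\lambda(A,B)\sqrt{\min(w(A),w(B))},\qquad\Delta[\lambda]\triangleq\max_{A,B}\ \delta_\lambda(A,B).
\]
We omit $\lambda$ when it is fixed. Note that $\Delta\le\sqrt{2N}\,\Gamma$.

For a family $a=(a_v)$ of vectors, put $\|a\|_w^2\triangleq\sum_v\|a_v\|^2/w_v$. The next lemma, proved in Appendix~\ref{appA}, turns flows between pairs of sets into a way to sample many terminals at once.

\begin{lemma}[Polling]\label{poll}
Let $\lambda$ have positive entries, let $64\le b\le256N$, and suppose that $\delta(A,B)\le D$ whenever $w(A),w(B)\ge1/b$. There is a set $U\subset\V$ with $w(\V\setminus U)\le8/b$ such that, for all $\rho,\rho'\in U$, there are random weights $(\omega_v)_{v\in U}$ and a random tree $H$, with finitely many values and joint law $\PP_{\rho,\rho'}$, satisfying:
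\begin{enumerate}
\item[(i)] $\E\omega_v=1$, $\PP(\omega_v\ne0)\le bw_v$, and $\E\|\sum_{v\in U}(\omega_v-1)a_v\|^2\le\frac6b\|a\|_w^2$ for every fixed $a$.
\item[(ii)] $H$ contains $\rho$, $\rho'$ and the support of $\omega$. Every path in $H$, and the edge of every terminal in that support, has delay at most $C\ell^2D$.
\item[(iii)] $\sum_{\rho,\rho'\in U}w_\rho w_{\rho'}\PP_{\rho,\rho'}(e\in H)\le C\ell^2D\lambda_e$ for every edge $e$.
\item[(iv)] If $b>4N$, then $U=\V$ and $\omega\equiv1$.
\end{enumerate}
\end{lemma}

\subsection{Dynamic to optimum}\label{dynamic}
Fix $\lambda$ with positive entries, and let $J=\lceil\log_4N\rceil$. For each \emph{level} $j=0,\dots,J$, Lemma~\ref{poll} applies with
\[
b_j=64\cdot4^j,\qquad D_j=8\cdot2^j\,\Gamma,
\]
and gives a set $U^{(j)}$. Put $U_j=\bigcap_{l\ge j}U^{(l)}$, $U_{-1}=\emptyset$ and $G_j=U_j\setminus U_{j-1}$. Then $w(\V\setminus U_j)\le4^{-j}/6$ and $U_J=\V$. Hence the $G_j$ partition $\V$, and
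\begin{equation}\label{groups}
w(G_j)\le4^{-j},\qquad w(U_0)\ge5/6 .
\end{equation}
A poll of level $j$ samples $\cO(4^j)$ terminals on average and has $2^j$ steps to return. The terminals of $G_j$ take part only in levels $j$ and above.

A \emph{block} of level $j$ is an integer interval $I=[m2^j,(m+1)2^j)$. Let $I_j(k)$ be the block containing $k$, and let
\[
s_j(k)\triangleq\fl kj-2^j
\]
be the start of the previous block. Both $s_j$ and $s_{j+1}$ are constant on $I$, with values $s$ and $s'\le s$. The poll for $I$ draws weights $\omega_I$ from Lemma~\ref{poll}, and an independent time $\sigma$ uniform in the earlier block $I-2^{j+1}$. It returns
\begin{equation}\label{estimator}
y_I=\sum_{v\in U_j}\omega_{I,v}\,a_{I,v},\qquad
a_{I,v}=\nabla f_v(x_s)-\mathbf 1_{j<J}\nabla f_v(x_{s'})+\mathbf 1_{v\in G_j}\big(\nabla f_v(x_\sigma)-\nabla f_v(x_{s_j(\sigma)})\big).
\end{equation}
Only iterates up to step $s$ occur here. The first two terms telescope over the levels into a stale gradient of $f_v$. The last term repays, on average, the error that this staleness caused two blocks earlier.

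Given $x_0$, set $x_k=z_k=x_0$ for $k\le0$. For $k=1,\dots,K$, let $\mathcal J_k=\{0\le j\le J:2^j\text{ divides }k\}$ and
\begin{equation}\label{iteration}
\hat g_k=\sum_{j=0}^Jy_{I_j(k)},\qquad
z_k=\frac{\sum_{j\in\mathcal J_k}z_{k-2^j}-\gamma\hat g_k}{|\mathcal J_k|},\qquad
x_k=\frac{\sum_{j\in\mathcal J_k}x_{k-2^j}+\theta z_k}{|\mathcal J_k|+\theta},
\end{equation}
with parameters
\[
\theta=\frac1{80\sqrt\kappa},\qquad\gamma=\frac\theta{n\mu},\qquad K=\Big\lceil\frac{4(J+1)}\theta\Big\rceil .
\]
Averaging with the iterates of $2^j$ steps ago damps the oscillations at that scale. This damping pays for both the variance and the delay of level $j$. The $K$ steps form an \emph{epoch}, and the next epoch starts from $\bar x=\frac1K\sum_{k=1}^Kx_k$.

\subsection{Theoretical guarantees}\label{guarantees}
The upper bound below is proved in Appendix~\ref{appB}, and the lower bound in Appendix~\ref{appC}.

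\begin{theorem}\label{thm}
Under Assumptions \ref{ass1} and \ref{ass2}, for every $\epsilon\le(16n)^{-3}$,
\[
c\inf_{\lambda\in\B}\Big(\sqrt\kappa\,\Gamma[\lambda]+\frac{\Delta[\lambda]}{\log(16n)}\Big)\log\frac1\epsilon
\ \le\ T_\epsilon\ \le\
C\inf_{\lambda\in\B}\Big(\ell^4\sqrt\kappa\,\Gamma[\lambda]+\ell^2\Delta[\lambda]\Big)\log\frac1\epsilon .
\]
The upper bound holds for all $\epsilon\le1/2$. It is attained by Algorithm~1 of Sec.~\ref{algo}, whose messages contain $\cO(\ell)$ vectors of $\R^d$.
\end{theorem}

The two sides differ by a factor $\cO(\ell^4)$, which does not depend on $\mu$, $\epsilon$, the rates or the delays. Each $\delta(A,B)$ is defined as if $A$ and $B$ had the network to themselves. So the competition between pairs for the same resources costs at most this factor.

We next compare with \cite{dadao}. Let $\Lambda$ be the Laplacian of the links with weights $\lambda_e$. Let $1/\chi_1$ be its smallest positive eigenvalue, and $2\chi_2$ the largest effective resistance between the ends of a link. The next two propositions are proved in Appendix~\ref{appD}.

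\begin{proposition}[Comparison with DADAO]\label{spectral}
Suppose that the $L_i$ are equal and $\B=\{\lambda\}$. For $\epsilon\le1/2$,
\[
T_\epsilon=\tilde\cO\Big(\Xi\Big(1+\sqrt{\frac\kappa n}\Big)\log\frac1\epsilon\Big),\qquad
\Xi\triangleq\sqrt{\chi_1\Big(\chi_2+\sum_{e\in\mathcal E}\lambda_e\tau_e^2\Big)}+\max_{i\le n}\frac1{\lambda_i}+\sqrt{\sum_{i\le n}\tau_i^2}.
\]
If moreover all delays vanish, $\lambda_i=1$ at every node, $2\chi_1\chi_2\le1$ and $\epsilon\le(16n)^{-3}$, then
\[
T_\epsilon=\tilde\Theta\big((1+\sqrt{\kappa/n})\log\tfrac1\epsilon\big).
\]
\end{proposition}
Thus, for $\kappa\ge n$, the rates of every network covered by the theorem of \cite{dadao} allow a time smaller than its guarantee by a factor $\sqrt n$, up to logarithms.

Definition~\ref{def} limits average usage. The theorem also applies when events on the same resource cannot overlap.

\begin{proposition}[Serial resources]\label{serial}
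Suppose that all delays are positive, and that the only limit on usage is that each resource handles one event at a time. Then Theorem~\ref{thm} holds with $\lambda_e=1/\tau_e$, and $\delta(A,B)$ is the least delay of a path from $A$ to $B$.
\end{proposition}
In this case $\Delta$ is the diameter for the delays, and it is not multiplied by $\sqrt\kappa$. Two groups of weight $m$ at distance $r$ contribute only $r\sqrt m$ to $\Gamma$.

\section{Implementation}
\subsection{Algorithm}\label{algo}
The state of Eq.~\eqref{iteration} consists of $\cO(1)$ vectors per level: the iterates at the last three block starts, the point $x_\sigma$, and the current $y_I$. Together with the running sum of the $x_k$, it travels as a token. Each node acts for its two terminals, and all random choices come from the shared seed.

A poll from $\rho$ to $\rho'$ sends its query points from $\rho$ along the links of $H$. Each sampled terminal makes at most four calls. The partial sums then travel along $H$ to $\rho'$. This uses each link of $H$ at most twice, and by Lemma~\ref{poll}(ii) it takes time at most $C\ell^2D$. A \emph{sweep} is a poll with $b=b_J$ and $D=\Delta$. By (iv), it computes an exact sum over all terminals.

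\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} Let $h=C\ell^3\Gamma$. Place the token, with $x_0=0$, at a terminal drawn from $w(\cdot\mid U_0)$. Repeat $\lceil\log_2\frac1\epsilon\rceil$ times:
\begin{enumerate}
\item Draw holders $\rho_0,\dots,\rho_K$ independently from $w(\cdot\mid U_0)$.
\item Run a sweep from the current holder to $\rho_0$, which delivers $x_0$ and $\nabla F(x_0)$. Allow it time $C\ell^2\Delta$. For the blocks starting at $0$, set $y_I=\nabla F(x_0)$ at level $J$ and $y_I=0$ at the other levels.
\item For $k=0,\dots,K$, at time $kh$ after the end of that period, the holder $\rho_k$ does the following.
\begin{enumerate}
\item If $k\ge1$, it applies Eq.~\eqref{iteration}.
\item For each $j\in\mathcal J_k$ with $k+2^j\le K$, it launches the poll for the level-$j$ block starting at $k+2^j$, addressed to $\rho_{k+2^j}$. The poll of level $0$ also carries the token.
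\end{enumerate}
\item The holder $\rho_K$ sets $x_0\gets\bar x$.
\end{enumerate}
Output $x_0$. One more sweep sends it to all nodes, if desired.
\end{minipage}}
\end{center}

The initial values of $y_I$ agree with Eq.~\eqref{estimator}. Given the holders, the polls are drawn independently. Polls of one level whose block indices have the same parity have different holder variables, so they are also independent unconditionally. The number of polls crossing a link is therefore a sum of $\cO(\ell)$ binomial variables, to which Chernoff bounds apply.

\subsection{Examples}\label{examples}
Here the $L_i$ are equal and $\kappa\ge n$, so that $T_\epsilon=\tilde\Theta(\Gamma\sqrt\kappa\log\frac1\epsilon)$ for $\epsilon\le(16n)^{-3}$. The computations are in Appendix~\ref{appD}.

\begin{table}[ht]
\centering
\caption{Order of the coefficient of $\sqrt\kappa\log\frac1\epsilon$ in the time. All links have rate $\lambda$ and delay $\tau$. Computation is negligible: $\tau_i=0$ and $\lambda_i\ge n\lambda$.}
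\label{tab2}
\begin{tabular}{lcccc}
\toprule
&Star&Line&Complete&Square grid\\
\midrule
DADAO, for $\tau=0$: $\sqrt{\chi_1\chi_2}$&$\frac1\lambda$&$\frac n\lambda$&$\frac1{\lambda n}$&$\frac{\sqrt n}\lambda$\\[4pt]
Optimum up to logarithms: $\Gamma$&$\frac1{\lambda\sqrt n}+\tau$&$\frac1\lambda+n\tau$&$\frac1{\lambda n^{3/2}}+\tau$&$\frac1{\lambda\sqrt n}+\sqrt n\,\tau$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Standard graphs.} Tab.~\ref{tab2} shows when higher rates stop helping. On the square grid with $\tau=1$, the rate $\lambda=1/n$ already gives the best order of $\Gamma$. The whole grid then sends $\tilde\cO(\sqrt{n\kappa}\log\frac1\epsilon)$ messages. The bound of DADAO is $\cO(n^{3/2}\sqrt\kappa\log\frac1\epsilon)$.

\paragraph{Rates and delays interact.} Take a star with $\lambda_i=1$ and $\tau_i=0$ at the nodes. Join each leaf to the center by two links. The slow one has rate $1$ and delay $1$. The fast one has rate $p\in[1/n,1]$ and delay $0$. Then
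\begin{equation}\label{twomedia}
\Gamma=\Theta\big(1/\sqrt{pn}\big).
\end{equation}
For $p=n^{-1/2}$ this is $n^{-1/4}$. Either kind of link alone gives $\Gamma=\Theta(1)$, so the two together are polynomially faster than each. On the other hand, ignoring delays gives $\Gamma=\Theta(n^{-1/2})$, and $\Gamma$ tends to $0$ as the rates grow. Neither cuts nor distances predict the answer.

\paragraph{Discussion.} The routes depend on the network and on the weights $w$, but not otherwise on the functions. We obtain them from a minimax theorem and do not bound the cost of computing them. Sharing the routes and the seed is not charged. The lower bound uses a very large dimension, and faster methods may exist when $d$ is small. We have not optimized the constants or the power of $\ell$, and we report no experiments.

\section{Conclusion}
On a known, static, undirected network with rates and delays, the dimension-free time needed to solve Eq.~\eqref{main} to high precision is that of its hardest two-party subproblem, up to a factor $\cO(\ell^4)$. The quantity $\sqrt{\chi_1\chi_2}$ arises when the flows in Eq.~\eqref{delta} are chosen to be electrical. We do not know whether some logarithmic gap is unavoidable. Our routing argument uses the symmetry of links, so directed and time-varying networks are not covered.

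\appendix
\section{Communication bounds}\label{appA}
We work in the augmented graph, under the hypotheses of Lemma~\ref{poll}. Fix prices $c_e\ge0$ with $\sum_e\lambda_ec_e=1$. For an integer $t\ge0$, let $d_t$ be the shortest-path pseudometric for the edge lengths
\[
\mathrm{len}_t(e)=(2^tc_e+\tau_e)/D .
\]

\begin{lemma}[Packing]\label{packing}
If $A_1,\dots,A_g\subset\V$ have weights at least $1/b$ and pairwise $d_t$-distances greater than $4$, then $g\le2^t$.
\end{lemma}
\begin{proof}
We may assume $g\ge2$. Let $\psi_a=\min(2,d_t(\cdot,A_a))$. For an edge $e=uv$, set $\varphi_{a,e}=|\psi_a(u)-\psi_a(v)|/\mathrm{len}_t(e)$, or $0$ if the length is zero.

We first check that $\sum_a\varphi_{a,e}\le1$. At each vertex, at most one $\psi_a$ is below $2$. If at most one index occurs in this way at $u$ and $v$, the claim holds because $\psi_a$ is $1$-Lipschitz. If $a$ occurs at $u$ and $a'\ne a$ at $v$, the numerators sum to $4-\psi_a(u)-\psi_{a'}(v)$. This is at most $\mathrm{len}_t(e)$, since $d_t(A_a,A_{a'})>4$.

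For each $a$, take a random path $P$ from $A_a$ to another of the sets, with congestion and mean delay at most $D$. Along it, $\psi_a$ goes from $0$ to $2$. Hence
\[
2\le\sum_e\PP(e\in P)\,\varphi_{a,e}\frac{2^tc_e+\tau_e}D\le2^t\sum_e\varphi_{a,e}\lambda_ec_e+1 .
\]
Summing over $a$ gives $g\le2^t$.
\end{proof}

\begin{lemma}[Clusters]\label{clusters}
For each $t\ge0$ there is a partition $\mathcal C_t$ of $\V$ into sets of $d_t$-diameter at most $8\ell$, with
\[
\sum_{X\in\mathcal C_t}\min(1,b\,w(X))\le6\cdot2^t .
\]
Moreover, some $Q\in\mathcal C_0$ satisfies $w(\V\setminus Q)\le2/b$.
\end{lemma}
\begin{proof}
Pick a remaining terminal, and let $X_r$ be the set of remaining terminals within distance $4r$ of it. Take the first integer $r\ge0$ with $w(X_{r+1})\le2w(X_r)$. Since $w(X_0)\ge1/(2N)$, we have $r+1\le\ell$. Remove $X_{r+1}$ as a cluster, call $X_r$ its core, and repeat. Each cluster has diameter at most $8\ell$ and weighs at most twice its core. Distinct cores are at distance greater than $4$.

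Call a core heavy if it weighs at least $1/b$. Make each heavy core a group. Pack the other cores greedily into groups of weight in $[1/b,2/b)$, leaving a remainder of weight below $1/b$. By Lemma~\ref{packing} there are $g\le2^t$ groups. The sum in the statement is thus at most $2(2g+1)\le6\cdot2^t$.

For $t=0$ there is at most one group. Without a heavy core, the cores would weigh less than $3/b$ in total, and $\V$ would weigh less than $6/b<1$. So one core is heavy, and the others weigh less than $1/b$ together. Let $Q$ be its cluster.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{poll}]
Let $t^*=\lceil\log_2b\rceil=\cO(\ell)$. A \emph{plan} consists of a set $Q\subset\V$ with $w(\V\setminus Q)\le2/b$ and, for each $S\subset Q$, a tree $H(S)$ containing $S$ whose paths have delay at most $16\ell(t^*+1)D$. We take $H(\emptyset)$ empty. There are finitely many plans.

Let $\Sigma$ contain each terminal $v$ independently with probability $p_v=\min(1,bw_v)$, and let $\rho,\rho'$ be further independent draws from $w$. The \emph{load} of a plan on $e$ is the probability that $e\in H(S)$, where $S=Q\cap(\Sigma\cup\{\rho,\rho'\})$.

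\emph{A plan for given prices.} Take $Q$ from Lemma~\ref{clusters}. For nonempty $S\subset Q$, put $S_{t^*+1}=S$. For $t=t^*,\dots,0$, form $S_t$ by keeping one point of $S_{t+1}$ in each cluster of $\mathcal C_t$ that meets $S_{t+1}$. Join each point of $S_{t+1}$ to the point kept in its cluster by a $d_t$-shortest path. Such a path has delay at most $8\ell D$ and price at most $8\ell D2^{-t}$.

The set $S_0$ is a single point. Within the union of the paths, every vertex is at delay at most $8\ell(t^*+1)D$ from it. Let $H(S)$ be a shortest-delay spanning tree of this union, rooted at that point. This defines a plan.

The random set $S$ meets a cluster $X$ with probability at most $\min(1,(b+2)w(X))\le2\min(1,bw(X))$. So $\E|S_t|\le12\cdot2^t$ for $t\le t^*$. The same holds for $t=t^*+1$, because $\E|S|\le b+2$. Therefore
\[
\sum_ec_e\,\mathrm{load}(e)\le\sum_{t=0}^{t^*}12\cdot2^{t+1}\cdot8\ell D2^{-t}=192\,\ell(t^*+1)D .
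\]

\emph{A random plan for all edges.} This holds for all prices with $\sum_e\lambda_ec_e=1$. By the minimax theorem for finite games, there is a random plan with
\begin{equation}\label{load}
\E\,\mathrm{load}(e)\le192\,\ell(t^*+1)D\lambda_e\qquad\text{for every }e.
\end{equation}
Let $U=\{v:\PP(v\notin Q)\le1/4\}$. Markov's inequality gives $w(\V\setminus U)\le8/b$.

\emph{The weights.} Fix $\rho,\rho'\in U$. Draw the plan conditionally on $\rho,\rho'\in Q$, an event of probability at least $1/2$, and draw $\Sigma$ independently. For $v\in U$, the conditional probability $q_v$ that $v\in Q$ is at least $1/2$. Set
\[
\omega_v=\frac{\mathbf 1_{v\in Q}\mathbf 1_{v\in\Sigma}}{q_vp_v},\qquad H=H\big(Q\cap(\Sigma\cup\{\rho,\rho'\})\big).
\]
Then $\E\omega_v=1$ and $\PP(\omega_v\neq0)\le bw_v$. Split the variance by conditioning on $Q$, and apply Cauchy--Schwarz to the second part:
\begin{align*}
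\E\Big\|\sum_{v\in U}(\omega_v-1)a_v\Big\|^2
&=\sum_{v\in U}\frac{1-p_v}{q_vp_v}\|a_v\|^2+\E\Big\|\sum_{v\in U}\Big(\frac{\mathbf 1_{v\in Q}}{q_v}-1\Big)a_v\Big\|^2\\
&\le\Big(\frac2b+\sum_{v\in U}w_v\frac{1-q_v}{q_v}\Big)\|a\|_w^2\le\frac6b\|a\|_w^2 .
\end{align*}
The last step uses $w(\V\setminus Q)\le2/b$, which holds for every plan. This proves (i).

The claim on paths in (ii) is part of the definition of a plan. Since $w(Q)>1/2$, the set $Q$ has at least two terminals. So $H(Q)$ contains the edge of each of them, which bounds its delay. Property (iii) follows from Eq.~\eqref{load}, as conditioning multiplies probabilities by at most $2$. Finally, $b>4N$ forces $Q=\V$ and $p_v=1$, which gives (iv).
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{thm}}\label{appB}
\subsection{Convergence of one epoch}
For a sequence $(u_k)$ in a Euclidean space that is constant for $k\le0$, and a horizon $K'\le\infty$, define
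\[
V_j(u)=\sum_{1\le k\le K',\ 2^j\mid k}\|u_k-u_{k-2^j}\|^2,\qquad W_j(u)=2^{-j}\sum_{1\le k\le K'}\|u_k-u_{s_j(k)}\|^2 .
\]

\begin{lemma}\label{variation}
$\sum_{j=0}^JW_j(u)\le12\sum_{j=0}^JV_j(u)$.
\end{lemma}
\begin{proof}
Go from $k$ to $s_j(k)$ through $\fl k0,\fl k1,\dots,\fl kj$. Since $\fl k{l+1}$ is either $\fl kl$ or $\fl kl-2^l$,
\[
\|u_k-u_{s_j(k)}\|\le\sum_{l=0}^j\|u_{\fl kl}-u_{\fl kl-2^l}\| .
\]
An increment of level $l$ occurs for at most $2^l$ values of $k$. Minkowski's inequality gives $W_j^{1/2}\le\sum_{l\le j}2^{(l-j)/2}V_l^{1/2}$. Young's convolution inequality concludes, as $(1-2^{-1/2})^{-2}<12$.
\end{proof}

\begin{lemma}\label{epoch}
An epoch started at $x_0$ satisfies $\E F(\bar x)-F^*\le\frac12(F(x_0)-F^*)$.
\end{lemma}
\begin{proof}
Condition on the holders, so that the random choices of different polls are independent. Write $F_k=F(x_k)-F^*$ and $g_k=(\nabla f_v(x_k))_{v\in\V}$. For the analysis, set $z_k=x^*$ for $k>K$. Let
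\[
\mathsf G=\sum_jV_j(g),\qquad\mathsf Z=\sum_jV_j(z),
\]
using the norm $\|\cdot\|_w$ and the horizon $K$ for $g$, and the horizon $\infty$ for $z$. All variables take finitely many values.

\emph{Energy.} Each $f_v$ is convex and $\bar Lw_v$-smooth. Summing the usual lower bounds on their Bregman divergences gives
\[
\langle\nabla F(x_k),x_k-x_s\rangle\ge F_k-F_s+\frac1{2\bar L}\|g_k-g_s\|_w^2 .
\]
By Eq.~\eqref{iteration}, $\sum_{j\in\mathcal J_k}(x_k-x_{k-2^j})=\theta(z_k-x_k)$. Take the inner product with $\nabla F(x_k)$ and sum over $k$. The values $F_k$ telescope within each level. Using also $\langle\nabla F(x_k),x_k-x^*\rangle\ge F_k$, we get
\[
\frac{\mathsf G}{2\bar L}-(J+1)F_0\le\theta\sum_{k=1}^K\langle\nabla F(x_k),z_k-x^*\rangle-\theta\sum_{k=1}^KF_k .
\]
Likewise, $\sum_{j\in\mathcal J_k}(z_k-z_{k-2^j})=-\gamma\hat g_k$. Take the inner product with $z_k-x^*$, and use
\[
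2\langle z_k-z_s,z_k-x^*\rangle=\|z_k-x^*\|^2-\|z_s-x^*\|^2+\|z_k-z_s\|^2 .
\]
At level $j$, telescoping leaves the final term $\|z_{\fl Kj}-x^*\|^2$, which is exactly the contribution of $k>K$ to $V_j(z)$. Hence
\[
\frac{\mathsf Z}2-\frac{J+1}2\|x_0-x^*\|^2=-\gamma\sum_{k=1}^K\langle\hat g_k,z_k-x^*\rangle .
\]
Strong convexity gives $\|x_0-x^*\|^2/(2\gamma)\le F_0/\theta$. Combining these relations,
\begin{equation}\label{energy}
\sum_{k=1}^KF_k+\frac{\mathsf G}{2\bar L\theta}+\frac{\mathsf Z}{2\gamma}\le\frac{2(J+1)}\theta F_0-\sum_{k=1}^K\langle\hat g_k-\nabla F(x_k),z_k-x^*\rangle .
\end{equation}

\emph{Decomposition of the error.} For $1\le k\le K$, let
\[
r_k^j=\sum_{v\in G_j}\big(\nabla f_v(x_k)-\nabla f_v(x_{s_j(k)})\big),
\]
and let $r^j_k=0$ for other $k$. By Cauchy--Schwarz and Eq.~\eqref{groups},
\begin{equation}\label{residual}
\|r_k^j\|^2\le4^{-j}\|g_k-g_{s_j(k)}\|_w^2 .
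\end{equation}
Let $\bar r^j_I$ and $\bar z_I$ denote averages over a block $I$. The random choices of the poll for $I$ are independent of the iterates up to its launch step $s$. Let $\xi_I$ be $y_I$ minus its conditional mean given these iterates. For $v\in G_l$, the first two terms of Eq.~\eqref{estimator} sum over the levels $j\ge l$ to $\nabla f_v(x_{s_l(k)})$. Therefore
\begin{equation}\label{decomp}
\hat g_k-\nabla F(x_k)=\sum_{j=0}^J\Big(\xi_{I_j(k)}+\bar r^j_{I_j(k)-2^{j+1}}-r_k^j\Big).
\end{equation}

\emph{Noise.} We have $\xi_I=\sum_{v\in U_j}(\omega_{I,v}-1)a_{I,v}+(r^j_\sigma-\bar r^j_{I-2^{j+1}})$, and the two parts are uncorrelated. The first vanishes for $j=J$. By Lemma~\ref{poll}(i), the bound $6/b_j\le4^{-j}$ and Eq.~\eqref{residual},
\[
\E\|\xi_I\|^2\le4^{-j}\Big(2\cdot\mathbf 1_{j<J}\,\E\|g_s-g_{s'}\|_w^2+3\,\E\|g_\sigma-g_{s_j(\sigma)}\|_w^2\Big).
\]
For $k\in I$, use $\|g_s-g_{s'}\|_w^2\le2\|g_k-g_s\|_w^2+2\|g_k-g_{s'}\|_w^2$. Since $\sigma$ is uniform in its block,
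\[
2^j\sum_{k=1}^K\E\|\xi_{I_j(k)}\|^2\le\E\big[7W_j(g)+8\cdot\mathbf 1_{j<J}W_{j+1}(g)\big].
\]
By Lemma~\ref{variation}, the sum of these bounds over $j$ is at most $180\,\E\mathsf G$. Next, $\E\langle\xi_I,z_s-x^*\rangle=0$, so we may replace $x^*$ by $z_{s_j(k)}$ in the noise term. Cauchy--Schwarz then gives
\begin{equation}\label{noise}
\Big|\E\sum_j\sum_{k=1}^K\langle\xi_{I_j(k)},z_k-x^*\rangle\Big|\le\sqrt{180\,\E\mathsf G}\,\sqrt{\textstyle\E\sum_jW_j(z)}\le47\sqrt{\E\mathsf G\,\E\mathsf Z}.
\end{equation}

\emph{Delay.} Since $z_k=x^*$ for $k>K$ and $r_k^j=0$ for $k\le0$, shifting the blocks creates no boundary term:
\[
\sum_{k=1}^K\langle\bar r^j_{I_j(k)-2^{j+1}}-r_k^j,\,z_k-x^*\rangle=\sum_{k=1}^K\langle r_k^j,\,\bar z_{I_j(k)+2^{j+1}}-z_k\rangle .
\]
With $s=s_j(k)$, write
\[
\bar z_{I_j(k)+2^{j+1}}-z_k=(\bar z_{I_j(k)+2^{j+1}}-z_{s+2^{j+1}})+(z_{s+2^{j+1}}-z_s)+(z_s-z_k).
\]
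Measure these terms in the norm $(2^{-j}\sum_k\|\cdot\|^2)^{1/2}$. The first is at most $W_j(z)^{1/2}$ by Jensen's inequality, and the third is at most $W_j(z)^{1/2}$ by definition. The second consists of two increments of level $j$, so it is at most $2V_j(z)^{1/2}$. The Euclidean norm over $j$ of the total is at most $(2\sqrt{12}+2)\sqrt{\mathsf Z}\le9\sqrt{\mathsf Z}$.

By Eq.~\eqref{residual} and Lemma~\ref{variation}, $\sum_j2^j\sum_k\|r_k^j\|^2\le12\,\mathsf G$. So the last two terms of Eq.~\eqref{decomp} contribute at most $9\sqrt{12\,\mathsf G\mathsf Z}\le32\sqrt{\mathsf G\mathsf Z}$ to Eq.~\eqref{energy}.

\emph{Resolution.} With Eq.~\eqref{noise}, the expected error in Eq.~\eqref{energy} is at most $80\sqrt{\E\mathsf G\,\E\mathsf Z}$. As $\bar L\theta\gamma=\kappa\theta^2=80^{-2}$, this is at most $\E\mathsf G/(2\bar L\theta)+\E\mathsf Z/(2\gamma)$. By convexity,
\[
\E F(\bar x)-F^*\le\frac1K\sum_{k=1}^K\E F_k\le\frac{2(J+1)}{K\theta}F_0\le\frac{F_0}2 .\qedhere
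\]
\end{proof}

\subsection{Time and rates}
Averaging any $\lambda\in\B$ with a positive vector of $\B$ at most doubles $\Gamma$ and $\Delta$. So we may assume that $\lambda$ is positive. By Lemma~\ref{epoch}, Algorithm~1 reaches precision $\epsilon$ provided that its schedule is feasible. We check this, and the rates, for sufficiently large constants in the algorithm.

\emph{Deadlines.} A poll of level $j$ takes time at most $C\ell^2D_j\le2^jh$, so it arrives before it is needed.

\emph{Links.} The two holders of a poll are independent, and each has law at most $\frac65w$. By Lemma~\ref{poll}(iii), the expected number of messages on a link $e$ during the $K$ steps is at most
\[
\sum_{j=0}^J\frac K{2^j}\,C\ell^2D_j\lambda_e\le CK\ell^3\Gamma\lambda_e\le Kh\lambda_e .
\]
A sweep adds at most $C\ell^2\Delta\lambda_e$, which its allotted time covers.

\emph{Nodes.} Let $v,v'$ be the terminals of node $i$. Since $\delta(\{v\},\{v'\})\ge1/\lambda_i$, we have $\sqrt{w_v}\le\Gamma\lambda_i$ and $1\le\Delta\lambda_i$. The second inequality covers the call made in a sweep. The expected number of calls during the $K$ steps is at most
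\[
8\sum_{j=0}^J\frac K{2^j}\min(1,64\cdot4^jw_v)\le CK\sqrt{w_v}\le Kh\lambda_i .
\]

An epoch lasts $Kh+C\ell^2\Delta=\cO(\ell^4\sqrt\kappa\,\Gamma+\ell^2\Delta)$. This proves the upper bound.\qed

\section{Proof of the lower bound in Theorem~\ref{thm}}\label{appC}
Suppose that $T$ satisfies Definition~\ref{def}. Let $\mathcal P$ be the set of ordered pairs $p=(A,B)$ of disjoint nonempty sets of terminals, and put $m_p=\min(w(A),w(B))$. Fix a probability vector $\pi$ on $\mathcal P$, and let $\epsilon'=\epsilon/7$. We build one random instance that contains a chain for every pair, with importance $\pi_p$.

\paragraph{Quadratic chains.} Put $\nu=\frac54n\mu$ and $\alpha_p=\bar Lm_p/8$. Let $q_p\in(0,1)$ solve $\alpha_p(1-q_p)^2=\nu q_p$, and write $q_p^2=e^{-\beta_p}$. Since $L_i\ge2\mu$, we have $\kappa m_p\ge1/n$. Therefore
\begin{equation}\label{beta}
\beta_p=4\operatorname{arsinh}\sqrt{\frac5{2\kappa m_p}}\le\min\Big\{\frac7{\sqrt{\kappa m_p}},\ 2\log(16n)\Big\}.
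\end{equation}
Choose $M$ with $q_p^{2M}\le\epsilon'$ for all $p$, and let $c_p=\sqrt{2\pi_p\nu/(1-q_p)}$. For a function $\phi$ on $\R$ and $u\in\R^M$, define the terms
\[
h_{p,0}=-c_pu_1,\qquad h_{p,l}=\alpha_p\phi(u_l-u_{l+1})\ \ (1\le l<M),\qquad h_{p,M}=\alpha_p(1-q_p)\phi(u_M).
\]
When $\phi(t)=t^2/2$, write $H_p(u)=\frac\nu2\|u\|^2+\sum_lh_{p,l}(u)$. The optimality equations show that, for every $M\ge1$, its minimizer is $u_l^*=c_p(1-q_p)q_p^{l-1}/\nu$ and its minimum is $-\pi_p$.

The gap $H_p(u)+\pi_p$ is the quadratic part of $H_p$ evaluated at $u-u^*$. Suppose that $u_l=0$ for $l>k$, where $k<M$, and keep only the squares whose coordinates all exceed $k$. They form the quadratic part of the chain of length $M-k$, evaluated at $-q_p^k$ times its minimizer. Their sum is $q_p^{2k}\pi_p$. So, for every $0\le k\le M$,
\begin{equation}\label{tail}
u_l=0\text{ for all }l>k\quad\Longrightarrow\quad H_p(u)+\pi_p\ge\pi_p(e^{-\beta_pk}-\epsilon').
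\end{equation}

\paragraph{The instance.} Each $p=(A,B)$ has its own $M$ coordinates. A terminal $v\in A$ receives the fraction $w_v/w(A)$ of every $h_{p,l}$ with $l$ even. A terminal $v\in B$ receives the fraction $w_v/w(B)$ of those with $l$ odd. Let $h_i$ be the sum of everything received by the two terminals of node $i$.

Suppose that $0\le\phi''\le1$. For $l\ge1$, terms of the same parity involve disjoint coordinates. So a terminal's share has Hessian at most $\max_p2\alpha_pw_v/m_p=L_i/8$, and $0\preceq\nabla^2h_i\preceq\frac{L_i}4\mathbf I$.

Let $O$ be a uniformly random $d\times|\mathcal P|M$ matrix with orthonormal columns $o_{p,l}$, independent of the seed. Define
\[
f_i(x)=\frac{5\mu}8\|x\|^2+h_i\big(O^{\mathsf T}\varsigma(x)\big),\qquad\varsigma(x)=\frac x{\sqrt{1+\|x\|^2/R^2}} .
\]
In every dimension, $\|\varsigma\|\le R$, $\|D\varsigma\|\le1$ and $\|D^2\varsigma\|\le6/R$. Take $\phi$ even and $C^2$, zero on some interval $[-\zeta,\zeta]$, with $\phi''$ compactly supported and $0\le\phi''\le1$. Then $h_i$ is Lipschitz. For large $R$, the part of $\nabla^2f_i$ that comes from $D^2\varsigma$ has norm at most $\mu/4$. The eigenvalues of $\nabla^2f_i$ then lie between $\mu$ and $\frac32\mu+\frac14L_i\le L_i$, so Assumption~\ref{ass1} holds.

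Let $F_\infty$ be the total objective obtained with $\phi(t)=t^2/2$ and $\varsigma(x)=x$. Its minimum is $-1$. Both $F$ and $F_\infty$ vanish at $0$. By strong convexity, both are positive outside the ball of radius $R_0=2(\sum_pc_p^2)^{1/2}/(n\mu)$.

Choose $\phi$ close enough to $t^2/2$ on $[-2R_0,2R_0]$, and then $R$ large enough, so that $|F-F_\infty|\le\epsilon'$ on this ball. In particular, $|F^*+1|\le\epsilon'$. Then choose $0<\eta\le\zeta/(4R)$ so small that, on this ball, setting to zero any coordinates $\langle o_{p,l},x\rangle$ of size at most $\eta R_0$ changes $F_\infty$ by at most $\epsilon'$. None of these choices depends on $d$.

\paragraph{What the algorithm can learn.} Given a pattern, define integers $k_p^-(a)$ and $k_p^+(a)$ along the order $\prec$. For a call or the output $a$, let $k_p^-(a)$ be the maximum of $k_p^+$ over the calls preceding $a$, or $0$ if there are none. For a call, let $k_p^+(a)=k_p^-(a)+1$ if $k_p^-(a)<M$ and its node has a share of $h_{p,k_p^-(a)}$. Otherwise let $k_p^+(a)=k_p^-(a)$.

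The expected number of events is bounded independently of $d$, because $\B$ is compact. By Markov's inequality there is an $\mathsf N$, independent of $d$, such that there are at most $\mathsf N$ events with probability at least $1-\epsilon'$.

\begin{lemma}\label{hidden}
For $d$ large enough, with probability at least $1-2\epsilon'$, the point $x$ of every call or output $a$ satisfies
\begin{equation}\label{small}
|\langle o_{p,l},x\rangle|\le\eta\|x\|\qquad\text{for all }p\text{ and all }l>k_p^-(a).
\end{equation}
\end{lemma}
\begin{proof}
Fix the seed and a pattern with at most $\mathsf N$ events. Consider the idealized run with this pattern, in which each call $a$ is answered after deleting the terms $h_{p,l}$ with $l>k_p^-(a)$. By induction along $\prec$, the point of $a$ depends only on the columns with $l\le k_p^-(a)$, and its answer only on those with $l\le k_p^+(a)$.

Given the columns with $l\le k_p^-(a)$, each other column is uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal P|M$. By Markov's inequality, it violates Eq.~\eqref{small} with probability at most $\eta^{-2}/(d-|\mathcal P|M)$. The numbers of patterns, events and columns do not depend on $d$. So for large $d$, with probability at least $1-\epsilon'$, Eq.~\eqref{small} holds in all these idealized runs at once.

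At a point satisfying Eq.~\eqref{small}, the argument of $\phi$ in each deleted term has size at most $2\eta R<\zeta$. These terms vanish near the point, so the idealized answer is the true answer. If the true execution has at most $\mathsf N$ events, induction shows that it coincides with the idealized run of its own pattern.
\end{proof}

Let $k_p$ be the value of $k_p^-$ at the output. On the event of Lemma~\ref{hidden},
\[
F(\hat x)-F^*\ge\sum_p\pi_pe^{-\beta_pk_p}-4\epsilon' .
\]
Inside the ball of radius $R_0$, this follows from Eq.~\eqref{tail} and the choices of $\phi$, $R$ and $\eta$. Outside it, $F(\hat x)-F^*\ge1-\epsilon'$. Taking expectations over the seed and $O$ gives
\[
\sum_p\pi_p\E e^{-\beta_pk_p}\le\epsilon(1+\epsilon')+6\epsilon'\le2\epsilon .
\]
By Jensen's inequality, Eq.~\eqref{beta} and $\epsilon\le(16n)^{-3}$,
\begin{equation}\label{progress}
\sum_p\pi_p\beta_p(\E k_p-1)\ge\log\frac1{2\epsilon}-2\log(16n)\ge\frac14\log\frac1\epsilon .
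\end{equation}

\paragraph{From exchanges to flows.} Since $\B$ is compact and convex, the expected usage, averaged also over $O$, is at most $T\lambda$ for some $\lambda\in\B$. By Eq.~\eqref{delta}, $1/\delta_\lambda(p)$ is the largest total mass of a measure on paths between $A$ and $B$ with edge loads at most $\lambda$ and total delay at most $1$. This value is finite, and it is concave and upper semicontinuous in $\lambda$.

Fix $p=(A,B)$. Going back from the output, we find calls $a_1\prec\dots\prec a_{k_p}$ such that $a_l$ raises the index from $l-1$ to $l$. Indeed, a minimal call with $k_p^+=l$ has $k_p^-=l-1$. The nodes of these calls carry a terminal of $A$ and a terminal of $B$ alternately.

The messages leading from $a_l$ to $a_{l+1}$ form a walk. Erasing its loops and adding the two terminal edges gives a simple path between $A$ and $B$. We charge these two edges to $a_l$ and $a_{l+1}$. All the events involved lie on one causal sequence, so they are distinct and their durations sum to at most $T$. Each is charged at most twice.

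In expectation, the paths form a measure of mass at least $\E k_p-1$, with loads at most $2T\lambda$ and total delay at most $2T$. Hence $\E k_p-1\le2T/\delta_\lambda(p)$. With Eq.~\eqref{progress}, for every $\pi$ there is a $\lambda\in\B$ such that
\[
\sum_p\pi_p\frac{\beta_p}{\delta_\lambda(p)}\ge\frac1{8T}\log\frac1\epsilon .
\]

The left side is linear in $\pi$, and concave and upper semicontinuous in $\lambda$. Both range over compact convex sets, so the minimum over $\pi$ and the maximum over $\lambda$ can be exchanged \cite{sion}. A single $\lambda\in\B$ therefore satisfies $T\ge\delta_\lambda(p)\log(1/\epsilon)/(8\beta_p)$ for all $p$. By Eq.~\eqref{beta},
\[
T\ge\max\Big\{\frac{\sqrt\kappa\,\Gamma[\lambda]}{56},\ \frac{\Delta[\lambda]}{16\log(16n)}\Big\}\log\frac1\epsilon .
\]
This proves the lower bound.\qed

\section{Comparison of complexities}\label{appD}
When the $L_i$ are equal, we write $m=\min(|A|,|B|)$, so that $\min(w(A),w(B))=m/(2n)$.

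\begin{proof}[Proof of Prop.~\ref{spectral}]
Inject $1/|A|$ at each terminal of $A$ and extract $1/|B|$ at each terminal of $B$. The resulting demand $s\in\R^n$ at the nodes has sum zero and satisfies $\|s\|^2\le4/m$. Route it electrically, with potential $u=\Lambda^+s$ and energy $\mathsf E=s^{\mathsf T}\Lambda^+s\le4\chi_1/m$. A link $e=ij$ carries the flow $\lambda_e|u_i-u_j|$. Cauchy--Schwarz gives
\[
|u_i-u_j|\le\sqrt{2\chi_2\mathsf E},\qquad\sum_{e=ij\in\mathcal E}\tau_e\lambda_e|u_i-u_j|\le\Big(\mathsf E\sum_{e\in\mathcal E}\lambda_e\tau_e^2\Big)^{1/2}.
\]
A terminal edge at node $i$ has congestion at most $1/(m\lambda_i)$. The terminal edges add at most $2(2\sum_i\tau_i^2/m)^{1/2}$ to the mean delay.

The flow is acyclic, so it comes from a random simple path. Thus $\delta(A,B)\le C\Xi/\sqrt m$, which gives $\Delta\le C\Xi$ and $\Gamma\le C\Xi/\sqrt n$. Under the additional hypotheses, $\Xi\le2$. Also, the two terminals of one node give $\Delta\ge1$ and $\Gamma\ge1/\sqrt{2n}$. Theorem~\ref{thm} concludes.
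\end{proof}

\begin{proof}[Proof of Prop.~\ref{serial}]
With $\lambda_e=1/\tau_e$, the congestion of a fixed path is at most its delay. So a shortest path attains Eq.~\eqref{delta}. A serial resource completes at most $T/\tau_e$ events by time $T$, so the lower bound applies.

For the upper bound, serve events in order of arrival. Until a first missed deadline, at most $J+1$ polls are active. Each puts at most $8$ events on a resource, so an event on $e$ finishes within $8(J+1)\tau_e$ of its arrival. A poll of level $j$ then takes time at most $C\ell^32^j\Gamma$. This is less than $2^jh$ for a large enough constant in $h$, so no deadline is missed. Sweeps run alone.
\end{proof}

\paragraph{Table~\ref{tab2}.} For the star, $\chi_2\le\chi_1\le1/\lambda$. For the complete graph, $\chi_1=\chi_2=1/(n\lambda)$. Their upper bounds follow from $\Gamma\le C\Xi/\sqrt n$. On the line, a single path gives $\delta\le1/\lambda+n\tau$.

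In the square grid, a set of $k\le n/2$ nodes has at least $c\sqrt k$ boundary links \cite{bl}. A cut between $A$ and $B$ either contains at least $m/2$ terminal edges or leaves at least $m/4$ nodes on each side. Its capacity is therefore at least $c\lambda\sqrt m$. By the max-flow min-cut theorem, some acyclic unit flow has congestion at most $C/(\lambda\sqrt m)$. It puts at most $C/\sqrt m$ on each of the fewer than $2n$ links. Hence $\delta(A,B)\le C(1/\lambda+n\tau)/\sqrt m$.

For the lower bounds, separating a node of minimum degree $d_{\min}$ from the rest gives $\Gamma\ge1/(\lambda d_{\min}\sqrt n)$. Each of the four graphs also has two sets of at least $cn$ nodes whose hop distance is at least $c$ times the diameter. This gives the terms in $\tau$. On the line, one link separates these two sets, which gives $\Gamma\ge c/\lambda$.

\paragraph{Equation~\eqref{twomedia}.} Choose the endpoints of the path uniformly in $A$ and $B$. Using slow links gives $\delta\le2$, and using fast links gives $\delta\le4/(pm)$. Hence $\Gamma\le C/\sqrt{pn}$.

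Conversely, let $A$ consist of the terminals of $k=\lceil1/(4p)\rceil\le n/2$ leaves, and let $B=\V\setminus A$. If the path leaves these leaves by a slow link with probability at least $1/2$, its mean delay is at least $1/2$. Otherwise, one of their $k$ fast links has congestion at least $1/(2pk)\ge2/5$. Thus $\Gamma\ge\frac25\sqrt{k/n}\ge c/\sqrt{pn}$.

The same paths bound $\Gamma$ by $C$ with slow links only, by $C/(p\sqrt n)$ with fast links only, and by $C/\sqrt n$ without delays. These orders are attained by taking for $A$ the terminals of $\lfloor n/2\rfloor$ leaves in the first case, and of one leaf in the other two.

\end{document}
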